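\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}

\title{Tabular Discerning Temporal Difference Learning Is Safe\\
Exactly When It Does Not Rebalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discerning temporal difference learning, DTD($\lambda$), multiplies both the eligibility trace and the TD error by an emphasis function. One of its purposes is to make up for rarely visited states. Its return can put negative weights on $n$-step returns, so convergence is unclear even on-policy with a lookup table. We determine which emphasis functions are safe, in the sense that tabular DTD($\lambda$) converges for all $\gamma$ and $\lambda$ on every chain with given visitation frequencies. With a common learning rate, an emphasis is safe if and only if it reduces the imbalance of update rates for no pair of states. In particular, the inverse square root of the visit count, proposed with the method, diverges on every chain with nonuniform visitation once $\gamma\lambda$ is close to one. We find the sharp imbalance that this rule tolerates, about $2.03:1$ at $\gamma=0.99$ and $\lambda=0.95$. In contrast, if each table entry has learning rate one over its own visit count, then every positive emphasis is safe, however widely it varies. This holds even when the expected return operator is not a contraction in any norm.
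\end{abstract}

\section{Introduction}
TD($\lambda$) \citep{sutton1988} passes each prediction error back to recently visited states. \citet{ma2024} proposed DTD($\lambda$), in which a positive emphasis function $f$ enters twice: at the state that receives credit, and at the state where the error occurs. Two uses were demonstrated with tabular features. One lowers the emphasis of noisy states. The other sets $f\propto d^{-1/2}$, where $d$ is the visitation frequency, so that all states have the same effective update rate $f^2d$.

We ask which emphasis functions allow DTD($\lambda$) to learn a lookup table. Reweighting is known to be dangerous under function approximation \citep{sutton2016,chelu2022}. With a table, a weight on the trace alone only changes the learning rate of each entry, and the same is true of DTD(0). For $\lambda>0$, the second factor of $f$ changes the target itself. The convergence theorem of \citet{ma2024} assumes that the emphasis weights are independent of the $n$-step returns, although both are computed from the same trajectory. General results on variable traces \citep{munos2016,daley2023} require, when specialized to DTD($\lambda$), that $\lambda f(s')\le f(s)$ on every transition. For $\lambda=1$ this leaves only constant $f$.

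In this paper, we show that safety depends on how $f$ is ordered relative to $fd$, with no restriction on its range. An emphasis is safe exactly when
\[
\left|\log\frac{f(s)^2d(s)}{f(s')^2d(s')}\right|\ \ge\ \left|\log\frac{d(s)}{d(s')}\right|
\qquad\text{for all states } s,s'.
\]
It may widen the gap between two update rates, or reverse it completely, but it may not narrow it. If the imbalance is removed through the learning rates instead, the right side becomes zero and every emphasis is safe. We then obtain sharp results for count-based emphasis at fixed $\gamma$ and $\lambda$, and we treat emphasis that is adapted during training. The convergence and divergence results are almost sure statements about the online algorithm.

\section{Preliminaries}
\subsection{Notation}
The state space is $\{1,\dots,n\}$, and we write $f_i$ or $f(i)$ for the entries of a vector. For positive vectors $d,f,u$, the corresponding diagonal matrices are $D,F,U$. Products and powers of vectors are entrywise. Between matrices, $\ge$ is the entrywise order, $\succeq$ is the semidefinite order, and $\circ$ is the Hadamard product. The spectral radius is $\rho(\cdot)$, and $\|x\|_Q^2=x^\top Qx$. A matrix is \emph{positive stable} if all its eigenvalues have positive real part. Vectors $f,u$ are \emph{similarly ordered} if $(f_i-f_j)(u_i-u_j)\ge0$ for all $i,j$.

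\subsection{Problem Setting}
A fixed policy $\pi$ generates states $S_t$ and rewards $R_t$, adapted to a filtration $(\cF_t)$. Given $\cF_t$, the state $S_{t+1}$ has law $P(S_t,\cdot)$, and $R_{t+1}$ has mean $r_\pi(S_t)$ and uniformly bounded variance. We take $\gamma\in(0,1)$ and $\lambda\in[0,1]$, and put $\beta=\gamma\lambda$. The goal is to learn $v_\pi=(I-\gamma P)^{-1}r_\pi$ with a table $\theta_t\in\mathbb R^n$. The feature $\phi(s)$ is the $s$th unit vector, $\phi_t=\phi(S_t)$, and the TD error is
\[
\delta_t=R_{t+1}+\gamma\theta_t(S_{t+1})-\theta_t(S_t).
\]
Let $N_t(s)$ count the visits to $s$ at times $0,\dots,t$, and let $\hat d_t(s)=\max\{1,N_t(s)\}/(t+1)$.

\section{Discerning TD Learning with a Table}
Let $f_t$ be the emphasis vector in use at time $t$. We study the update
\begin{equation}\label{eq:dtd}
\begin{aligned}
e_t&=\beta e_{t-1}+f_t(S_t)\phi_t,\qquad e_{-1}=0,\\
\theta_{t+1}(s)&=\theta_t(s)+\frac{\alpha_t}{\hat d_t(s)^{\omega}}\;e_t(s)\,\delta_t\,f_t(S_t),
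\end{aligned}
\end{equation}
where $\omega\in[0,1]$ specifies how learning rates are assigned. The \emph{global clock}, $\omega=0$, is the algorithm of \citet{ma2024}. We call $\omega=1$ the \emph{local clock}. With $\alpha_t=1/(t+1)$, it gives entry $s$ the familiar learning rate $1/N_t(s)$. More generally, $\alpha_t=(t+1)^{-\omega}$ gives the rate $N_t(s)^{-\omega}$.

For a fixed emphasis $f$ and stationary distribution $d$, the mean update is $-K(f)(\theta-v_\pi)$, where
\begin{equation}\label{eq:K}
K(f)=U(I-\beta P)^{-1}F(I-\gamma P),\qquad u=mf,\qquad m=d^{1-\omega}.
\end{equation}
For $\omega=0$ this is, up to sign, the matrix of \citet[Lemma 1]{ma2024}. The vector $m$ lists the update rates without emphasis, and
\[
\Lambda=fu=f^2m
\]
lists the update rates with emphasis.

The usual proofs of convergence do not apply to \eqref{eq:K}. Take two states that alternate, $f=(1,c)$, $\lambda>0$, and the local clock. The expectation of the discerning $\lambda$-return $\theta(S_0)+f(S_0)^{-1}\sum_{k\ge0}\beta^kf(S_k)\delta_k$ is affine in $\theta$. Its linear part $I-F^{-1}(I-\beta P)^{-1}F(I-\gamma P)$ has trace
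\[
2+\frac{\gamma\beta(c+1/c)-2}{1-\beta^2},
\]
so its spectral radius tends to infinity with $c$. Moreover, $K_{11}=(1-\gamma\beta c)/(1-\beta^2)$ is negative for large $c$. Then $K$ is not an M-matrix, and no positive diagonal weighting makes it positive definite.

We work with the eigenvalue equation instead. Substituting $x=Uy$ in $Kx=\mu x$ gives $F(I-\gamma P)Uy=\mu(I-\beta P)y$. Thus $\mu$ is an eigenvalue of $K$ if and only if some $y\ne0$ satisfies
\begin{equation}\label{eq:pencil}
(f_iu_i-\mu)\,y_i=\gamma\sum_jP_{ij}\,(f_iu_j-\lambda\mu)\,y_j\qquad\text{for all }i.
\end{equation}
The next proposition is the main step of the paper. Its proof makes \eqref{eq:pencil} diagonally dominant by a scaling that depends on $\mu$.

\begin{proposition}\label{prop:order}
Let $f,u$ be similarly ordered positive vectors. For every stochastic matrix $P$, every eigenvalue $\mu$ of $U(I-\beta P)^{-1}F(I-\gamma P)$ satisfies
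\[
\re\mu\ \ge\ (1-\gamma)\min_if_iu_i .
\]
\end{proposition}

\begin{proof}
Label the states so that both $f$ and $u$ are nondecreasing. Put $\ell=f_1u_1$, so that $f_iu_j\ge\ell$ for all $i,j$. Suppose that $\mu=\sigma+\ii\tau$ is an eigenvalue with $\sigma<(1-\gamma)\ell$. Set $p=\max\{-\sigma,0\}$ and $h(x)=|x+p+\ii\tau|$. Then
\begin{equation}\label{eq:sandwich}
|x-\lambda\mu|\le h(x)\quad\text{and}\quad\gamma h(x)<|x-\mu|\qquad\text{for all }x\ge\ell.
\end{equation}
For $\sigma\le0$ this holds because $h(x)=|x-\mu|>0$ and $0\le\lambda\le1$. For $\sigma>0$ it follows from $0<x-\lambda\sigma\le x$ and $x-\sigma>\gamma x$.

The function
\[
z\mapsto\log h(e^z)=\tfrac12\log\bigl(e^{2z}+2pe^z+p^2+\tau^2\bigr)
\]
is convex, because a sum of exponentials with nonnegative coefficients is log-convex. Put $h_{ij}=h(f_iu_j)$. By convexity and the ordering of the states, $h_{i,k+1}/h_{ik}$ is nondecreasing in $i$ for each $k$. Define $w_1=1$ and $w_{k+1}=w_kh_{kk}/h_{k,k+1}$. The ratio
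\[
\frac{h_{i,k+1}w_{k+1}}{h_{ik}w_k}=\frac{h_{i,k+1}/h_{ik}}{h_{k,k+1}/h_{kk}}
\]
is at least one for $k\le i$ and at most one for $k\ge i$. Hence
\begin{equation}\label{eq:peak}
h_{ij}w_j\le h_{ii}w_i\qquad\text{for all }i,j.
\end{equation}

Let $y\neq0$ solve \eqref{eq:pencil}, and choose $i$ to maximize $|y_i|/w_i$. By \eqref{eq:sandwich} and \eqref{eq:peak},
\[
|f_iu_i-\mu|\,|y_i|
\le\gamma\sum_jP_{ij}h_{ij}w_j\frac{|y_j|}{w_j}
\le\gamma h_{ii}|y_i|
<|f_iu_i-\mu|\,|y_i|,
\]
a contradiction.
\end{proof}

The bound is attained when $\lambda=0$ and the weights are constant. It does not deteriorate with the number of states or with the largest weights.

\section{Theoretical Analysis}
The following assumptions are in force throughout.

\begin{assumption}
The chain $P$ is irreducible, with stationary distribution $d$.
\end{assumption}

\begin{assumption}
The schedule $(\alpha_t)$ is deterministic, positive and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
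\end{assumption}

\begin{assumption}\label{asp:f}
The emphasis $f_t$ is $\cF_t$-measurable. Almost surely, $f_{t+1}-f_t\to0$ and $(f_t)$ stays in a compact subset of $(0,\infty)^n$, which may depend on the sample path.
\end{assumption}

Assumption~\ref{asp:f} covers every fixed emphasis and, since $\hat d_t\to d$, every power of $\hat d_t$. We assume no independence between emphasis and returns.

\begin{definition}
DTD($\lambda$) \emph{converges} on a problem if $\theta_t\to v_\pi$ almost surely, for every $\theta_0$ and every schedule. It \emph{diverges} if $\|\theta_t\|\to\infty$ almost surely, for Lebesgue-almost every $\theta_0$ and every schedule for which the one-step maps $\theta_t\mapsto\theta_{t+1}$ are invertible. Given $\omega$, a fixed emphasis is \emph{safe for $d$} if DTD($\lambda$) converges for all $\gamma$ and $\lambda$ on every problem with stationary distribution $d$.
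\end{definition}

In our divergence results, $f_t$ is a function of $S_0,\dots,S_t$. The invertibility requirement then excludes only finitely many values of each $\alpha_t$.

Two lemmas connect the algorithm to \eqref{eq:pencil}. For $T>0$, divide time into windows $W_j=\{t_j,\dots,t_{j+1}-1\}$, where $t_0=0$ and $t_{j+1}$ is the first index with $\sum_{t\in W_j}\alpha_t\ge T$. These sums tend to $T$. Call the emphasis \emph{slow} if, almost surely, $\max_{t_j\le t\le t_{j+1}}\|f_t-f_{t_j}\|\to0$ for every $T$. This holds if $f_t$ converges, or if $f_{t+1}-f_t=o(\alpha_t)$.

\begin{lemma}\label{lem:sa}
We have $\theta_t\to v_\pi$ almost surely under either of the following conditions.
\begin{enumerate}[label=(\alph*)]
\item The emphasis is slow, and $K(f)$ is positive stable at every limit point $f$ of $(f_t)$.
\item Some $Q\succ0$ satisfies $QK(f)+K(f)^\top Q\succ0$ for all positive $f$.
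\end{enumerate}
DTD($\lambda$) diverges under the following condition.
\begin{enumerate}[label=(\alph*),start=3]
\item The emphasis $f_t$ is a function of $S_0,\dots,S_t$. Almost surely, $\sum_{t\in W_j}\alpha_tK(f_t)\to T\bar K$ for every $T$, where $\bar K$ has an eigenvalue with negative real part.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. If $f_t\to f$, the limit in (c) holds with $\bar K=K(f)$.

For $\re\eta\ge0$, define
\begin{equation}\label{eq:M}
M(\eta)_{ij}=P_{ij}\,\frac{\gamma f_iu_j+\beta\eta}{f_iu_i+\eta}.
\end{equation}
By \eqref{eq:pencil}, $-\eta$ is an eigenvalue of $K$ if and only if $1$ is an eigenvalue of $M(\eta)$.

\begin{lemma}\label{lem:perron}
If $\rho(M(\eta))>1$ for some real $\eta>0$, then $K$ has a negative real eigenvalue.
\end{lemma}

\begin{proof}
The matrix $M(0)=\gamma U^{-1}PU$ has spectral radius $\gamma<1$. By continuity, $\rho(M(\eta'))=1$ for some $\eta'\in(0,\eta)$. Since $M(\eta')$ is nonnegative, $1$ is one of its eigenvalues by the Perron--Frobenius theorem.
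\end{proof}

We can now characterize the safe emphasis functions.

\begin{theorem}\label{thm:main}
Fix $\omega\in[0,1]$, a positive probability vector $d$, and a positive emphasis $f$. Let $m=d^{1-\omega}$ and $\Lambda=f^2m$. Then $f$ is safe for $d$ if and only if
\begin{equation}\label{eq:safe}
\left|\log\frac{\Lambda_i}{\Lambda_j}\right|\ \ge\ \left|\log\frac{m_i}{m_j}\right|\qquad\text{for all }i,j.
\end{equation}
More precisely:
\begin{enumerate}[label=\roman*)]
\item If \eqref{eq:safe} holds, all eigenvalues of $K(f)$ have real part at least $(1-\gamma)\min_i\Lambda_i$, and DTD($\lambda$) converges whenever $f_t\to f$ almost surely.
\item If \eqref{eq:safe} fails for even one pair, there is a reversible chain with positive entries and stationary distribution $d$ on which DTD($\lambda$) diverges whenever $\gamma\lambda$ is sufficiently close to one.
\end{enumerate}
\end{theorem}

\begin{proof}
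Since $\Lambda=uf$ and $m=u/f$,
\[
\Bigl(\log\frac{\Lambda_i}{\Lambda_j}\Bigr)^2-\Bigl(\log\frac{m_i}{m_j}\Bigr)^2
=4\log\frac{f_i}{f_j}\,\log\frac{u_i}{u_j}.
\]
So \eqref{eq:safe} says exactly that $f$ and $u$ are similarly ordered. Part i) follows from Proposition~\ref{prop:order} and Lemma~\ref{lem:sa}(a).

For ii), label the states so that $(f_1-f_2)(u_1-u_2)<0$. Put $G_{ij}=(f_iu_j+1)/(f_iu_i+1)$. Then $G_{ii}=1$ and
\[
G_{12}G_{21}-1=-\frac{(f_1-f_2)(u_1-u_2)}{(f_1u_1+1)(f_2u_2+1)}>0.
\]
Let $P^0$ move from $1$ to $2$ with probability $d_2$, move from $2$ to $1$ with probability $d_1$, and otherwise stay in place. The leading $2\times2$ block of the block diagonal matrix $I-P^0\circ G$ has determinant $d_1d_2(1-G_{12}G_{21})<0$, and so has a negative eigenvalue. Hence $r=\rho(P^0\circ G)>1$.

Choose $\varepsilon>0$ with $(1-\varepsilon)r>1$, and set $P=(1-\varepsilon)P^0+\varepsilon\mathbf 1d^\top$. This chain has positive entries and is reversible with respect to $d$. Because $\gamma\ge\beta$, we have $M(1)\ge\beta(1-\varepsilon)P^0\circ G$. Thus $\rho(M(1))>1$ as soon as $\beta(1-\varepsilon)r>1$. Lemmas~\ref{lem:perron} and~\ref{lem:sa}(c) give divergence.
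\end{proof}

\begin{corollary}\label{cor:all}
Every positive emphasis is safe for $d$ if and only if $\omega=1$ or $d$ is uniform. In particular, with learning rates $1/N_t(s)$, tabular DTD($\lambda$) tends to $v_\pi$ almost surely for every chain, every positive emphasis, and all $\gamma$ and $\lambda$.
\end{corollary}

\begin{proof}
If $m$ is constant, the right side of \eqref{eq:safe} vanishes. Otherwise $f=m^{-1/2}$ violates \eqref{eq:safe}.
\end{proof}

\begin{remark}
\citet[Theorems 1 and 2]{ma2024} states convergence for a fixed emphasis under the independence assumption and a norm condition. Replacing $f$ by $cf$ multiplies the left side of that condition by $c$ and leaves its right side unchanged, so every $f$ meets it after rescaling. Condition \eqref{eq:safe} is scale invariant. Theorem~\ref{thm:main} therefore shows that the independence assumption cannot be dropped from that result.
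\end{remark}

\section{Choices of Emphasis}
We now turn to the count-based and adaptive choices of \citet{ma2024}. Some counterexamples below are periodic. Replacing $P$ by $(1-\varepsilon)P+\varepsilon I$ makes them aperiodic and preserves $d$. For small $\varepsilon$, it also preserves the existence of an eigenvalue with negative real part.

\subsection{Count-Based Emphasis}
Consider $f_t=\hat d_t^{-a}$ with the global clock. The rule of \citet{ma2024} has $a=1/2$, which makes $\Lambda$ constant. Dividing $f_t$ by its largest entry only multiplies the limiting matrix $K$ by a positive number, so the results also hold with that normalization.

\begin{theorem}\label{thm:count}
Let $\omega=0$ and $f_t=\hat d_t^{-a}$ with $a\in\mathbb R$.
\begin{enumerate}[label=\roman*)]
\item Fix any $\gamma\in(0,1)$ and $\lambda\in(0,1]$. If $a\le0$ or $a\ge1$, DTD($\lambda$) converges on every chain. If $0<a<1$, it diverges on some reversible chain.
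\item Let $a=1/2$. For every chain with nonuniform $d$, there is $\beta_0<1$ such that DTD($\lambda$) diverges whenever $\gamma\lambda>\beta_0$.
\item Let $a=1/2$ and $\kappa\ge1$. If
\begin{equation}\label{eq:threshold}
\gamma^4\lambda^2\Bigl(\kappa+\frac1\kappa\Bigr)<2+2\sqrt{(1-\gamma^4)(1-\gamma^4\lambda^4)},
\end{equation}
then DTD($\lambda$) converges on every chain with $\max_id_i/\min_id_i\le\kappa$. If the strict reverse inequality holds, it diverges on some such chain.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sa}, it suffices to locate the eigenvalues of $K$ for $f=d^{-a}$ and $u=d^{1-a}$. We may multiply $f$ and $u$ by separate positive constants.

\emph{Part i).} For $a\notin(0,1)$ the two vectors are similarly ordered, and Proposition~\ref{prop:order} applies. For $0<a<1$, take the random walk on a star with $N$ leaves. After rescaling, $(f,u)$ equals $(N^a,1)$ at the leaves and $(1,N^{1-a})$ at the center. On vectors that are constant on the leaves, $M(\sqrt N)$ acts as a $2\times2$ matrix with zero diagonal. Its off-diagonal entries have product
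\[
\frac{(\gamma N+\beta\sqrt N)(\gamma+\beta\sqrt N)}{(N^a+\sqrt N)(N^{1-a}+\sqrt N)}
\ \ge\ \frac{\gamma\beta}{4}\,N^{\min\{a,1-a\}}.
\]
This exceeds one for large $N$, and Lemma~\ref{lem:perron} applies.

\emph{Part ii).} Now $f_iu_j=\sqrt{d_j/d_i}$. We have $M(1)\ge\beta\bar M$, where
\[
\bar M_{ij}=P_{ij}\,\frac{1+\sqrt{d_j/d_i}}{2}\ \ge\ P_{ij}\Bigl(\frac{d_j}{d_i}\Bigr)^{1/4}.
\]
The matrix on the right is similar to $P$. By irreducibility, some transition joins two states of different frequency, and there the inequality is strict. The spectral radius of an irreducible nonnegative matrix is strictly increasing in its entries, so $\rho(\bar M)>1$. Take $\beta_0=1/\rho(\bar M)$ and apply Lemma~\ref{lem:perron}.

\emph{Part iii).} Define
\[
q(\eta)=\frac{(\gamma\kappa^{1/2}+\beta\eta)(\gamma\kappa^{-1/2}+\beta\eta)}{(1+\eta)^2}.
\]
This function is analytic on the closed right half-plane and tends to $\beta^2<1$ at infinity. For real $\tau$ and $x=\tau^2$,
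\begin{equation}\label{eq:quad}
(1+x)^2\bigl(1-|q(\ii\tau)|^2\bigr)
=(1-\beta^4)x^2+\bigl(2-\gamma^2\beta^2(\kappa+\kappa^{-1})\bigr)x+1-\gamma^4 .
\end{equation}
Under \eqref{eq:threshold}, the right side is positive for all $x\ge0$. Under the strict reverse inequality, it is negative for some $x>0$.

Assume \eqref{eq:threshold} and fix $\eta$ with $\re\eta\ge0$. The maximum principle gives $|q(\eta)|<1$. As in Proposition~\ref{prop:order}, the function
\[
\chi(z)=\log|\gamma e^z+\beta\eta|-\log|1+\eta|
\]
is convex. On $|z|\le\frac12\log\kappa$ it lies below its chord, so $\chi(z)\le\frac12\log|q(\eta)|+bz$ there for some real $b$. Taking $z=\frac12\log(d_j/d_i)$ gives
\[
|M(\eta)_{ij}|\le|q(\eta)|^{1/2}\,P_{ij}\,(d_j/d_i)^{b/2}.
\]
Hence $\rho(M(\eta))\le|q(\eta)|^{1/2}<1$, and $-\eta$ is not an eigenvalue of $K$. So $K$ is positive stable.

Now assume the strict reverse inequality, which forces $\kappa>1$. After decreasing $\kappa$ slightly, we may assume that $\kappa=L_1/L_2$ for positive integers $L_1,L_2$. By \eqref{eq:quad} and continuity, $|q|>1$ somewhere in the open right half-plane, while $|q|<1$ near infinity. So $|q|=1$ at some point of the open half-plane. The map $q$ is open, and roots of unity are dense in the unit circle. There are therefore $\eta$ with $\re\eta>0$ and an integer $k\ge1$ such that $q(\eta)^k=1$.

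Arrange $2k$ layers of states in a cycle, with sizes alternately $L_1$ and $L_2$. From each state, move to a uniformly random state of the next layer. A state in a layer of size $L$ has frequency $1/(2kL)$, so $\max_id_i/\min_id_i=\kappa$. For a vector with constant value $y_l$ on layer $l$, the equation $M(\eta)y=y$ reads
\[
y_l=\frac{\gamma\kappa^{\pm1/2}+\beta\eta}{1+\eta}\,y_{l+1},
\]
with alternating signs. The factors have product $q(\eta)^k=1$ around the cycle, so a nonzero solution exists. Thus $-\eta$ is an eigenvalue of $K$.
\end{proof}

The critical imbalance in \eqref{eq:threshold} is about $2.03$ for $(\gamma,\lambda)=(0.99,0.95)$, about $5.24$ for $(0.9,0.9)$, and about $9.83$ for $(0.99,0.5)$. Two states already suffice for divergence. For
\[
P=\begin{pmatrix}1/2&1/2\\1&0\end{pmatrix},
\]
the number $\rho(\bar M)$ is the positive root of $x^2-x/2-(4+3\sqrt2)/16$, which exceeds $1.01$. So the square-root rule diverges on this chain whenever $\gamma\lambda\ge0.991$. With the local clock, the same emphasis converges.

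\begin{remark}
The local clock must belong to the entry being updated. If the whole trace is instead given the rate $1/N_t(S_t)$ of the current state, then ordinary TD($\lambda$) has mean matrix $D(I-\beta P)^{-1}D^{-1}(I-\gamma P)$. The proof of part ii), with $d_j/d_i$ in place of its square root, shows that this matrix has a negative eigenvalue whenever $d$ is nonuniform and $\gamma\lambda$ is close enough to one.
\end{remark}

\subsection{Adaptive Emphasis}
With the local clock, the emphasis need not settle down.

\begin{theorem}\label{thm:adaptive}
Let $\omega=1$, and let $(f_t)$ satisfy Assumption~\ref{asp:f}. Then $\theta_t\to v_\pi$ almost surely if the emphasis is slow or the chain is reversible. If neither condition is imposed, DTD($\lambda$) can diverge.
\end{theorem}

\begin{proof}
Here $u=f$, so $K(f)$ is positive stable for every positive $f$. Lemma~\ref{lem:sa}(a) covers slow emphasis.

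For a reversible chain, take $Q=D(I-\gamma P)=(I-\gamma P)^\top D$. It is positive definite because $P$ is nonexpansive in $\|\cdot\|_D$. For $x\neq0$, put $y=F(I-\gamma P)x$ and $z=(I-\beta P)^{-1}y\ne0$. Then
\[
x^\top QK(f)x=y^\top Dz=z^\top(I-\beta P)^\top Dz\ge(1-\beta)\|z\|_D^2>0,
\]
and Lemma~\ref{lem:sa}(b) applies.

For the counterexample, take $\lambda=1$, the cycle $s\mapsto s+1$ on $128$ states, and
\[
f_t(s)=2+\cos(\pi s/2+\varphi_t),\qquad\varphi_t=\sum_{k<t}\sqrt{\alpha_k}.
\]
Assumption~\ref{asp:f} holds. The average of $f(s)f(s+k)$ over the phase is $4+\frac12\cos(\pi k/2)$, so the phase average of $K(f)$ is
\[
\bar K=\sum_{k\ge0}\gamma^k\Bigl(4+\tfrac12\cos\tfrac{\pi k}2\Bigr)P^k(I-\gamma P)
=4I+\tfrac12(I+\gamma^2P^2)^{-1}(I-\gamma P).
\]
The difference $K(f_t)-\bar K$ is a fixed linear combination of $e^{\ii l\varphi_t}$ for $l=\pm1,\pm2$. Also,
\[
\ii l\alpha_te^{\ii l\varphi_t}=\sqrt{\alpha_t}\bigl(e^{\ii l\varphi_{t+1}}-e^{\ii l\varphi_t}\bigr)+O(\alpha_t^{3/2}).
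\]
By summation by parts, the sum of these terms over $W_j$ is $O(\sqrt{\alpha_{t_j}})$. This gives the limit required in Lemma~\ref{lem:sa}(c).

Finally, $P$ has the eigenvalue $e^{\ii\vartheta}$ with $\vartheta=\pi/2-\pi/64$. As $\gamma\to1$, the real part of the corresponding eigenvalue of $\bar K$ tends to $(17-1/\cos\vartheta)/4$. This is negative, since $1/\cos\vartheta>64/\pi>20$. So DTD(1) diverges for $\gamma$ close to one.
\end{proof}

The reversible case covers a regularized form of the absolute expected TD error used by \citet{ma2024}. For $\varepsilon,p>0$, let
\[
f_t(s)=\Bigl(\varepsilon+\frac{|\bar\delta_t(s)|}{\varepsilon+\|\bar\delta_t\|_\infty}\Bigr)^{p},
\qquad\bar\delta_t=(I-\gamma P)(v_\pi-\theta_t).
\]
These weights lie in $[\varepsilon^p,(1+\varepsilon)^p]$. By \eqref{eq:dtd}, along almost every path $\|\bar\delta_{t+1}-\bar\delta_t\|=O\bigl(\alpha_t(1+|R_{t+1}|+\|\bar\delta_t\|)\bigr)$. Hence $\|f_{t+1}-f_t\|=O\bigl(\alpha_t(1+|R_{t+1}|)\bigr)$, which tends to zero almost surely because $\sum_t\alpha_t^2\E R_{t+1}^2<\infty$. So Assumption~\ref{asp:f} holds.

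\section{Discussion}
The results suggest a division of labor. Visitation imbalance should be corrected through the learning rates of the table entries. The emphasis is then free to express noise levels or any other preference, and the eigenvalues of $K$ have real part at least $(1-\gamma)\min_if_i^2$, whatever $d$ is. The guarantee comes from the distinctive feature of DTD($\lambda$), that the same function weights the trace and the error: a vector is always similarly ordered with itself.

Our theorems concern discounted tabular prediction. They do not contradict the experiments of \citet{ma2024}, which use particular short episodic chains. We make no claim at equality in \eqref{eq:threshold}. We also leave open whether the TD-error emphasis above converges on every nonreversible chain.

\section{Related Work}
The closest work is \citet{ma2024}, which introduced the algorithm, its mean matrix and the emphasis rules studied here. Classical convergence proofs for TD($\lambda$) use contraction in a maximum norm \citep{jaakkola1994} or definiteness of the mean matrix \citep{tsitsiklis1997}. Emphatic TD \citep{sutton2016} and selective credit assignment \citep{chelu2022} choose trace weights that restore definiteness under function approximation. \citet{overmars2025} obtain definiteness for off-policy TD(0) on reversible chains by bounding $\gamma$ in terms of the mismatch between the two chains.

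For tables, \citet{munos2016} and \citet{daley2023} prove convergence when, in the on-policy case, the weights on successive TD errors do not increase. \citet{daley2023} and \citet{daley2024} show with binary traces and delayed updates that violating this condition can cause divergence. The latter also allow negative, state-independent $n$-step weights as long as a contraction bound stays below one. Theorem~\ref{thm:main} gives a necessary and sufficient condition for DTD($\lambda$), and it admits arbitrarily large negative weights.

\citet{antrobius2026} separate local and global clocks for off-policy average-reward TD, by proving that the global-clock ODE can be unstable. They report knowing no such example in discounted learning. In discounted control, \citet{chen2026} exhibits policy cycling for Monte Carlo optimistic policy iteration with a scalar learning rate and nonuniform starts. Theorems~\ref{thm:main} and~\ref{thm:count} separate the clocks for discounted on-policy prediction, with two states and with almost sure divergence of the iterates.

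Several tools are borrowed. Scalings such as \eqref{eq:peak} belong to the theory of cycle products and diagonal similarity \citep{engel1973}, and $\log w$ is a dual potential for the monotone assignment in a Monge array \citep{hoffman1963}. Products of M-matrices and inverse M-matrices are surveyed by \citet{mcdonald2020}. The quadratic form used for reversible chains is the one that \citet{ollivier2018} showed to be descended by TD(0). The Appendix uses the Poisson equation method of \citet{benveniste1990}.

\section{Conclusions}
An emphasis function is safe for tabular DTD($\lambda$) exactly when it narrows no gap between the update rates of two states. With a global clock this rules out rebalancing, and the square-root count rule can diverge at a modest imbalance, whose critical value we computed. With a local clock, every fixed or slowly adapted emphasis converges. On reversible chains, the emphasis may also change as fast as the value estimate.

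\section{Appendix: Proof of Lemma~\ref{lem:sa}}
Put $x_t=\theta_t-v_\pi$ and $z_t=f_t(S_t)\,\hat d_t^{-\omega}e_t$. Then
\[
x_{t+1}=(I-\alpha_tH_t)x_t+\alpha_t\xi_t,
\]
where
\[
H_t=z_t(\phi_t-\gamma\phi_{t+1})^\top,\qquad
\xi_t=z_t\bigl(R_{t+1}+\gamma v_\pi(S_{t+1})-v_\pi(S_t)\bigr).
\]
The vector $z_t$ is $\cF_t$-measurable, and $(z_t)$ and $(H_t)$ are bounded along almost every path. We use the standard fact that a series of martingale differences converges almost surely on the event that its conditional variances are summable. We apply it to countably many series, none of which depends on $T$. Below, $T\le1$, and the constants $c,C,C'$ may depend on the path but not on $T$.

\paragraph{Step 1: averaging.}
We claim that almost surely, for every $T$,
\begin{equation}\label{eq:avg}
\sum_{t\in W_j}\alpha_t\bigl(H_t-K(f_t)\bigr)\to0.
\end{equation}
Fix a lag $k$ and states $s,s',s''$. For $t>k$, set
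\begin{align*}
Y_t&=\mathbf 1\{S_{t-k}=s,\ S_t=s',\ S_{t+1}=s''\}-d_s(P^k)_{ss'}P_{s's''},\\
b_t&=\hat d_t(s)^{-\omega}f_{t-k}(s)f_t(s').
\end{align*}
The weight $b_t$ is $\cF_t$-measurable and bounded along the path, and $b_{t+1}-b_t\to0$. The process $Z_t=(S_{t-k-1},\dots,S_t)$ is an irreducible chain on the finite set of possible path segments. Call its kernel $\mathcal P$. The variable $Y_t$ is a function of $Z_{t+1}$ with stationary mean zero, so that function equals $g-\mathcal Pg$ for some $g$. Thus
\[
Y_t=\bigl[g(Z_{t+1})-\mathcal Pg(Z_t)\bigr]+\bigl[\mathcal Pg(Z_t)-\mathcal Pg(Z_{t+1})\bigr].
\]
The first bracket is a bounded martingale difference, so its series with weights $\alpha_tb_t$ converges. By summation by parts, the weighted sum of the second bracket over $W_j$ is
\[
O\Bigl(\alpha_{t_j}+\sup_{t\ge t_j}|b_{t+1}-b_t|\Bigr)=o(1).
\]
Hence $\sum_{t\in W_j}\alpha_tb_tY_t\to0$.

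Now $H_t$ is the sum, over $k\le t$ and $s,s',s''$, of $\beta^kb_t\,\phi(s)(\phi(s')-\gamma\phi(s''))^\top$ times the indicator in $Y_t$. The matrix $K(f_t)$ is the same sum over all $k\ge0$, with the indicator replaced by its stationary mean and $b_t$ replaced by $d_s^{-\omega}f_t(s)f_t(s')=b_t+o(1)$. Lags above $L$ contribute $O(\beta^L)$ to both sums, uniformly in $t$. Letting $j\to\infty$ and then $L\to\infty$ proves \eqref{eq:avg}.

\paragraph{Step 2: one window.}
Let $\Psi_j$ be the time-ordered product of the matrices $I-\alpha_tH_t$ over $W_j$. Its terms of order at least two have total norm at most $e^{\nu}-1-\nu$, where $\nu=\sum_{t\in W_j}\alpha_t\|H_t\|$. With \eqref{eq:avg}, this gives
\begin{equation}\label{eq:Psi}
\Psi_j=I-\sum_{t\in W_j}\alpha_tK(f_t)+E_j,\qquad\limsup_j\|E_j\|\le CT^2.
\end{equation}
By the Bellman equation, $\xi_t$ is a martingale difference. So $\zeta_t=\sum_{k\ge t}\alpha_k\xi_k$ exists and tends to zero. The shifted error $\tilde x_t=x_t+\zeta_t$ satisfies $\tilde x_{t+1}=(I-\alpha_tH_t)\tilde x_t+\alpha_tH_t\zeta_t$. It follows that, uniformly for $t\in W_j$,
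\begin{equation}\label{eq:window}
x_{t_{j+1}}=\Psi_jx_{t_j}+o(1),\qquad
\|x_t\|\le C\|x_{t_j}\|+o(1),\qquad
\|x_{t_{j+1}}\|\le C\|x_t\|+o(1).
\end{equation}

\paragraph{Step 3: convergence.}
In case (a), $K(f)$ is positive stable on a compact neighborhood of the set of limit points, and $f_t$ eventually stays in that neighborhood. There, the equation $Q(f)K(f)+K(f)^\top Q(f)=I$ has a positive definite solution that is continuous in $f$. Put $Q_j=Q(f_{t_j})$. Slowness gives $Q_{j+1}-Q_j\to0$ and $\sum_{t\in W_j}\alpha_tK(f_t)=TK(f_{t_j})+o(1)$. In case (b), put $Q_j=Q$. Compactness gives $QK(f_t)+K(f_t)^\top Q\succeq cI$ for some $c>0$.

In both cases, \eqref{eq:Psi} yields
\[
\Psi_j^\top Q_{j+1}\Psi_j\preceq Q_j-\bigl(cT-C'T^2-o(1)\bigr)I
\]
with $c>0$. The matrices $Q_j$ and $Q_j^{-1}$ are bounded. For $T$ small enough, there is therefore $r<1$ such that, for all large $j$,
\[
\|x_{t_{j+1}}\|_{Q_{j+1}}\le r\,\|x_{t_j}\|_{Q_j}+o(1).
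\]
So $x_{t_j}\to0$, and \eqref{eq:window} gives $x_t\to0$.

\paragraph{Step 4: divergence.}
In case (c), choose $\varepsilon>0$ such that $B=-\bar K-\varepsilon I$ has an eigenvalue with positive real part and none on the imaginary axis. Solve a Lyapunov equation on each of the stable and unstable subspaces of $B$. This gives a symmetric matrix $Q$ with $B^\top Q+QB\succ0$ and a vector $y$ with $y^\top Qy>0$. By \eqref{eq:Psi}, for $T$ small enough and all $j$ from some $J$ on,
\[
\Psi_j^\top Q\Psi_j=(1+2\varepsilon T)Q+T(B^\top Q+QB)+O(T^2)\ \succeq\ (1+2\varepsilon T)Q.
\]
Hence $\|\Psi_{j-1}\cdots\Psi_Jy\|$ grows at least geometrically in $j$. The earlier factors are invertible, so the norm of $\Pi_j=\Psi_{j-1}\cdots\Psi_0$ does too.

Fix the sample path. Since the emphasis does not depend on $\theta_0$, the iterate $\theta_{t_j}$ is an affine function of $\theta_0$ with linear part $\Pi_j$. The initial points with $\|\theta_{t_j}\|\le j$ lie in a slab of width $2j/\|\Pi_j\|$. These widths are summable. The Borel--Cantelli lemma, applied to Lebesgue measure on each ball, gives $\|\theta_{t_j}\|\to\infty$ for almost every $\theta_0$. The last inequality of \eqref{eq:window} extends this to all $t$. By Fubini's theorem, for almost every $\theta_0$ we have $\|\theta_t\|\to\infty$ almost surely. \qed

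\end{document}
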